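# LEAST FAVORABLE DESIGNS AND A DISTRIBUTION-FREE PINSKER THEOREM IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

Exact minimax constants are studied with no assumption on the design. The response belongs to a Sobolev ball of integer order on an interval, or to a periodic Sobolev ball of order $\beta>d/2$ in $d$ variables. For normal errors, the minimax mean squared error at the design points, maximized over all designs, is asymptotic to a constant times $n^{-2\beta/(2\beta+d)}$. The same constant gives the minimax prediction risk when the covariate distribution is arbitrary and unknown, provided the response function and the conditional variance are bounded. That risk is attained adaptively. The constant always exceeds Pinsker's. For $d=\beta=1$ it is found in closed form, at about 1.1147 times Pinsker's, and asymptotically least favorable designs on the interval must condense into regularly spaced clusters. In the other cases it is characterized by an extremal problem and bounded. Its ratio to Pinsker's constant is below 1.05 for $\beta\ge 2d$, and diverges at an exactly determined rate as $\beta/d\downarrow 1/2$.

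*Key words and phrases.* Least favorable design, minimax estimation, nonparametric regression, Pinsker's constant, splines, trace formula.

## 1. The model.

Suppose that

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the points $x_i\in[0,1]^d$ are arbitrary and may be repeated. The response lies in $\mathscr F_\alpha=\{f\in W:\|f\|_*\le\alpha\}$. Two choices of $W$ are treated together.

**(I)** $d=1$, $\beta$ is a positive integer, $W$ is the Sobolev space of order $\beta$ on $[0,1]$, and $\|f\|_*^2=\int_0^1 (f^{(\beta)})^2$.

**(II)** $\beta>d/2$ is real, and $W$ consists of the periodic functions $f=\sum_{j\in\mathbb Z^d}c_je^{2\pi\mathrm i j\cdot x}$ with $\|f\|_*^2=\sum|2\pi j|^{2\beta}|c_j|^2<\infty$.

Put $q=\beta/d$ and $r=1/(2q+1)$. The constants $\alpha,\sigma>0$ are fixed. The loss is

$$T(\hat f,f)=n^{-1}\sum_{i=1}^n(\hat f(x_i)-f(x_i))^2.$$

Let $R_n(x)$ be the minimax risk over $\mathscr F_\alpha$, among all estimators, for the design $x=(x_1,\dots,x_n)$ and independent $N(0,\sigma^2)$ errors. Define

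$$\Psi_n(m)=\min_{s>0}\Big\{\alpha^2s^{-2q}+\frac{\sigma^2ms}{n}\Big\}=(2q+1)\,\alpha^{2r}\Big(\frac{\sigma^2m}{2qn}\Big)^{1-r},\tag{1.1}$$

$$m_0=v_d\int_0^1(1-y^q)^2\,dy=\frac{2q^2v_d}{(q+1)(2q+1)},\tag{1.2}$$

where $v_d$ is $(2\pi)^{-d}$ times the volume of the unit ball.

In case (I), Speckman (1985) derived the minimax linear estimator for any set of distinct points. When the points are quantiles of a fixed regular density $p$, he showed that its maximum risk is asymptotic to $\Psi_n(m_0\int p^{1/(2q)})$. (His $m_q$ is printed with $c_q(p)$ in place of $1/c_q(p)$.) The value $\Psi_n(m_0)$ is the bound of Pinsker (1980). Nussbaum (1985) proved that nonlinear estimators cannot improve on it for equally spaced points. Golubev and Nussbaum (1990) and Efromovich (1996) extended the theory to other regular designs, fixed and random.

The rate $n^{r-1}$ needs no regularity of the design; see van de Geer (1990) and Györfi, Kohler, Krzyżak and Walk (2002). The corresponding constant appears not to have been determined in any case. General results on ellipsoids, such as those of Juditsky and Nemirovski (2018) and Allard (2025), take the design or its spectrum as given.

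Since $\int p^{1/(2q)}\le1$, Speckman's formula suggests that the uniform design is the hardest, so that Pinsker's constant would be distribution-free. This is false for every $d$ and $\beta$ considered here. Harder designs have structure on the scale of the bandwidth, which no limiting density records.

Section 2 introduces a constant $m^*>m_0$ through an extremal problem for eigenvalues. Section 3 proves that

$$\sup_x R_n(x)\sim\Psi_n(m^*).$$

In case (I) it also gives $R_n(x)\le\Psi_n(m^*)+q\sigma^2/n$ for every $n$ and every design.

Section 4 solves the extremal problem for $d=\beta=1$. The worst risk is then asymptotic to $0.4721\ldots\times(\alpha\sigma^2/n)^{2/3}$, against $0.4235\ldots\times(\alpha\sigma^2/n)^{2/3}$ for the uniform design. It is attained by equal replication at about $0.777(n\alpha^2/\sigma^2)^{1/3}$ equally spaced sites.

Section 5 treats random covariates with an arbitrary unknown distribution and a bounded response. There $\Psi_n(m^*)$ is again the exact asymptotic minimax risk. It is attained without knowledge of $\alpha$ or $\sigma$, and with no assumption on the errors beyond bounded conditional variance.

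A closed form for $m^*$ is obtained only when $d=\beta=1$.

## 2. Eigenvalues for an arbitrary design.

Let $\mu=\sum_{l=1}^Nw_l\delta_{t_l}$ have distinct atoms, positive weights and total mass $M$. In case (II), points are identified modulo 1. Call $s=M^{1/(2q)}$ the *size* of $\mu$.

The least value of $\|f\|_*^2$ among functions with prescribed values at the atoms is a quadratic form on $L^2(\mu)$. Let $\omega_1^2\le\dots\le\omega_N^2$ be its eigenvalues, with $\omega_k\ge0$, and let $\varphi_k$ be orthonormal eigenvectors. In case (I) this is the basis of Demmler and Reinsch (1975). Replacing $\mu$ by $u^2\mu$ divides each $\omega_k$ by $u$ and multiplies the size by $u^{1/q}$.

By the minimax principle, $\mathcal N_\mu(\omega)=\#\{k:\omega_k<\omega\}$ is the largest dimension of a subspace of $W$ whose nonzero elements satisfy

$$\|f\|_*^2<\omega^2\int f^2d\mu.\tag{2.1}$$

A *profile* is a continuous nonincreasing function $\chi$ on $[0,\infty]$ with $\chi(0)=1$ and $\chi(\infty)=0$. Write

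$$S_\chi(\mu)=\sum_k\chi(\omega_k)=-\int\mathcal N_\mu\,d\chi,\qquad \psi(\kappa)=\chi(\kappa^{-1/2}).$$

If $W$ is replaced by a subspace in (2.1), then $\mathcal N_\mu$ and $S_\chi$ can only decrease, and they decrease by at most the codimension.

The profile that governs the minimax risk is $\chi_0(\omega)=(1-\omega)_+^2$. Let $\psi_0$ correspond to it, put $\Phi=S_{\chi_0}$, and define

$$m^*=\limsup_{s\to\infty}\ s^{-1}\sup\{\Phi(\mu):\mu\text{ has size }s\}.\tag{2.2}$$

Let $H$ be the space of periodic functions of mean zero, with norm $\|\cdot\|_*$. Its codimension $c_0$ in $W$ is $q+1$ in case (I) and 1 in case (II). After complexification, $H$ has the orthonormal basis $e_j=|2\pi j|^{-\beta}e^{2\pi\mathrm ij\cdot x}$, $j\ne0$.

The form $\int|f|^2d\mu$ defines an operator $K$ of finite rank on $H$. Its compression to the span of $\{e_j:j\in A\}$ has the same nonzero eigenvalues as the $N\times N$ matrix

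$$\Gamma_A(\mu)=\sum_{j\in A}|2\pi j|^{-2\beta}\,\mathbf v_j\mathbf v_j^*,\qquad \mathbf v_j=(w_l^{1/2}e^{2\pi\mathrm ij\cdot t_l})_{l\le N}.$$

Consequently

$$\operatorname{tr}\psi(\Gamma_A)\le\operatorname{tr}\psi(K)\le S_\chi(\mu)\le\operatorname{tr}\psi(K)+c_0.\tag{2.3}$$

In particular, the two cases give the same $m^*$ when $d=1$ and $\beta$ is an integer.

Bounds of the correct order that are uniform in $\mu$ go back to Birman and Solomyak (1967). The next lemma obtains a good constant by a convexity argument of the kind used by Berezin (1972).

LEMMA 2.1. *Suppose $\psi$ is concave and $I=\int_0^\infty\chi(y^q)\,dy<\infty$. Then $S_\chi(\mu)\le c_0+C_dIs$. Moreover $S_\chi(\mu)\le(v_dI+o(1))s$ uniformly in $\mu$ as $s\to\infty$.*

PROOF. Whatever the position of the atoms, $\langle Ke_j,e_j\rangle=M|2\pi j|^{-2\beta}$. Jensen's inequality gives

$$\operatorname{tr}\psi(K)\le\sum_{j\ne0}\psi(\langle Ke_j,e_j\rangle)=\sum_{j\neq0}\chi\big((|2\pi j|^d/s)^q\big).$$

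The number of $j\ne0$ with $|2\pi j|^d\le y$ is at most $C_dy$ and is asymptotic to $v_dy$. Both claims follow from (2.3), summation by parts and dominated convergence. ∎

Taking $\psi(\kappa)=\kappa/(1+\kappa)$, and then replacing $\mu$ by $\omega^2\mu$, we obtain

$$\sum_k(1+\omega_k^2)^{-1}\le C(1+s),\qquad \mathcal N_\mu(\omega)\le 2C(1+\omega^{1/q}s).\tag{2.4}$$

For lower bounds, put equal weights on the grid $N^{-1}\{0,\dots,N-1\}^d$. Then $\mathbf v_j$ depends only on $j$ modulo $N$, and different residue classes give orthogonal vectors. The class of $k\not\equiv0$ therefore contributes to $K$ the eigenvalue $\kappa_b(2\pi k/s^{1/d})$, where

$$\kappa_b(y)=\sum_{j\in\mathbb Z^d}|y+2bj|^{-2\beta},\qquad b=\pi N/s^{1/d}.$$

If $s\to\infty$ and $\pi N/s^{1/d}$ tends to a limit $b>0$, convergence of Riemann sums yields

$$\Phi(\mu)/s\to L(b)=(2\pi)^{-d}\int_{[-b,b]^d}\psi_0(\kappa_b(y))\,dy.\tag{2.5}$$

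THEOREM 2.2. *In cases (I) and (II),*

$$m_0<\sup_bL(b)\le m^*\le 2^{-1/q}\,\frac{4q+1}{4q-2}\,m_0.\tag{2.6}$$

*As $q\downarrow1/2$, uniformly in $d$,*

$$m^*/m_0\sim 3/\{8(2q-1)\}.\tag{2.7}$$

PROOF. We have $m_0=(2\pi)^{-d}\int_{|y|<1}\psi_0(|y|^{-2\beta})\,dy$. Since $\kappa_1(y)>|y|^{-2\beta}$ and $\psi_0$ is strictly increasing on $[1,\infty)$, it follows that $L(1)>m_0$. The middle inequality is (2.5).

For the upper bound, let $\chi(\omega)=(1-\omega)^2$ for $\omega\le1/2$ and $\chi(\omega)=1/(16\omega^2)$ otherwise. Then $\chi\ge\chi_0$, because $\omega(1-\omega)\le1/4$. The derivative $\psi'$ equals $1/16$ on $[0,4]$ and the decreasing function $\kappa^{-3/2}-\kappa^{-2}$ on $[4,\infty)$, so $\psi$ is concave. Lemma 2.1 applies with

$$I=2^{-1/q}\Big\{1-\frac1{q+1}+\frac1{4(2q+1)}+\frac1{4(2q-1)}\Big\}=\frac{2^{-1/q}q^2(4q+1)}{(q+1)(4q^2-1)}.$$

This proves (2.6) and the upper half of (2.7).

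For the lower half, put $\epsilon=2q-1$, $a_j=M|2\pi j|^{-2\beta}$ and $A=\{j\neq0:a_j\le1\}$. As $s\to\infty$,

$$\sum_Aa_j\sim v_ds/\epsilon,\qquad \sum_Aa_j^2\sim v_ds/(4q-1).$$

Place equal weights on $N\sim v_ds/(4\epsilon)$ independent uniform points. Every diagonal entry of $\Gamma_A$ equals $\bar\kappa=N^{-1}\sum_Aa_j$, which tends to 4. The squared moduli of the other entries have expected sum at most $\sum_Aa_j^2$. For large $s$, some choice of points therefore makes this sum at most $v_ds$.

Since $0\le\psi_0'\le1$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\psi_0(\Gamma_A)\ge N\psi_0(\bar\kappa)-(Nv_ds)^{1/2}.$$

Thus $m^*/v_d\ge(16\epsilon)^{-1}-(4\epsilon)^{-1/2}$. As $m_0/v_d\to1/6$, (2.7) follows. ∎

The next lemma shows that the upper limit in (2.2) is a limit. It also shows that the limit is approached by measures which $n$ observations can reproduce.

LEMMA 2.3. *Let $s_n\to\infty$ with $s_n=o(n)$. There are measures $\mu_n$ of size $s_n$ and integers $J_n\to\infty$ such that*

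(a) *$n$ times the smallest weight of the probability measure $P_n=s_n^{-2q}\mu_n$ tends to infinity;*

(b) *$\operatorname{tr}\psi_0(\Gamma_{A_n}(\mu_n))\sim m^*s_n$, where $A_n=\{j:|j|\ge J_n\}$.*

PROOF. Fix $\eta>0$. Choose $R\ge1+\sqrt d$ so that $|j+\theta|^{2\beta}\le(1+\eta)|j|^{2\beta}$ for all $\theta\in[0,1]^d$ and all $j$ in $A=\{|j|\ge R\}$. The complement of $A$ is finite. Hence there is a measure $\mu$ on the torus, of some size $s$, with $\operatorname{tr}\psi_0(\Gamma_A(\mu))\ge(m^*-\eta)s$.

Let $\mu^J$ put weight $(1+\eta)J^{2\beta-d}w_l$ at each point $(t_l+k)/J$, $k\in\{0,\dots,J-1\}^d$. Its size is $(1+\eta)^{1/(2q)}J^ds$.

For $\theta\in J^{-1}\{0,\dots,J-1\}^d$, let $H_\theta$ be the closed span of $\{e_{J(j+\theta)}:j\in A\}$. These $J^d$ spaces involve only frequencies of length at least $J$. They are orthogonal in $H$. They are also orthogonal in $L^2(\mu^J)$, because $\mu^J$ is invariant under translation by $J^{-1}\mathbb Z^d$.

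On $H_\theta$, the form $\int|f|^2d\mu^J$ has the nonzero eigenvalues of

$$(1+\eta)\sum_{j\in A}|2\pi(j+\theta)|^{-2\beta}\mathbf v_j\mathbf v_j^*\ \ge\ \Gamma_A(\mu).$$

The trace in (b), computed for $\mu^J$ and $J$, is therefore at least $J^d(m^*-\eta)s$.

Take the largest $J$ for which $\mu^J$ has size at most $s_n$, and increase the weights proportionally until the size is $s_n$. The smallest normalized weight has order $1/s_n$, so (a) holds. The trace is at least $(1+\eta)^{-1/(2q)}(m^*-\eta-o(1))s_n$. Now let $\eta\to0$ sufficiently slowly with $n$. The matching upper bound follows from (2.2) and (2.3). ∎

On the interval, asymptotic bounds imply exact ones.

LEMMA 2.4. *In case (I), suppose that $S_\chi(\mu)\le(c+o(1))s$ uniformly as $s\to\infty$. Then $S_\chi(\mu)\le cs+q$ for every $\mu$. In particular, $\Phi(\mu)\le m^*s+q$.*

PROOF. Let $\mu'$ put weight $J^{2q-1}w_l$ at $(t_l+k)/J$ for $k=0,\dots,J-1$, adding weights at coincident points. It has size $Js$.

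On each of the $J$ subintervals take a rescaled copy of a maximal subspace in (2.1). Imposing $q$ matching conditions at each junction gives $\mathcal N_{\mu'}\ge J\mathcal N_\mu-q(J-1)$. Hence

$$J(S_\chi(\mu)-q)\le S_\chi(\mu')\le(c+o(1))Js.$$

Divide by $J$ and let $J\to\infty$. ∎

## 3. The minimax risk over all designs.

Given a design and $\gamma>0$, apply Section 2 to $\mu=\gamma^{-1}\sum_i\delta_{x_i}$, whose size is $(n/\gamma)^{1/(2q)}$. Speckman's estimator $\hat f_\gamma$ has fitted values $\mathbf{AY}$, where

$$A_{ij}=\gamma^{-1}\sum_k(1-\omega_k)_+\varphi_k(x_i)\varphi_k(x_j).$$

Let $\mathbf f=(f(x_i))_i$. If $f=\sum b_k\varphi_k$ on the design, then

$$|(\mathbf I-\mathbf A)\mathbf f|^2=\gamma\sum_k\min(\omega_k^2,1)b_k^2\le\gamma\|f\|_*^2,\qquad \operatorname{tr}\mathbf A^2=\Phi(\mu).\tag{3.1}$$

From now on,

$$s_n=\{2qn\alpha^2/(\sigma^2m^*)\}^r,\qquad\gamma_n=ns_n^{-2q}.$$

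Both have order $n^r$. The value $s_n$ is the minimizer in (1.1) for $m=m^*$, so

$$n\Psi_n(m^*)=\alpha^2\gamma_n+\sigma^2m^*s_n=\Big(1+\frac1{2q}\Big)\sigma^2m^*s_n.\tag{3.2}$$

The lower bound uses a Gaussian prior, following Pinsker (1980). One point requires care: a design that maximizes the variance at $\gamma_n$ must also make $\gamma_n$ the best smoothing parameter. This is the content of (3.3) below.

LEMMA 3.1. *Let $\mu_n$ have size $s_n$ and satisfy (a) and (b) of Lemma 2.3 for some integers $J_n\ge1$. Let the errors be independent $N(0,\sigma^2)$. The minimax risk is at least $(1-o(1))\Psi_n(m^*)$ in each of the following problems.*

(i) *The loss is $T$, the class is $\mathscr F_\alpha$, and the design has $nP_n\{t\}$ points, rounded up or down, at each atom $t$. The points may also be separated by sufficiently small displacements.*

(ii) *The design points are drawn independently from $P_n$, the loss is $\int(\hat f-f)^2dP_n$, and the class is $\{f\in\mathscr F_\alpha:|f|\le B\}$ for a fixed $B>0$. In this problem it is assumed that $J_n\to\infty$.*

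PROOF. Work in the space of real periodic functions with frequencies in $A_n$. Diagonalizing the form $\int f^2d\mu_n$ gives functions $u_k$, orthonormal in $L^2(\mu_n)$ and orthogonal in $H$. In this proof write $\omega_k=\|u_k\|_*$. Put

$$F_n(u)=s_n^{-1}\sum_k(1-\omega_k\sqrt u)_+^2,\qquad u>0.$$

This function is convex and differentiable. By (b), $F_n(1)\to m^*$. By (2.2) applied to $\mu_n/u$, we have $\limsup F_n(u)\le m^*u^{-1/(2q)}$. Bounding $F_n'(1)$ by difference quotients on each side of 1 shows that $F_n'(1)\to-m^*/(2q)$. Therefore

$$\sum\omega_k(1-\omega_k)_+\sim\frac{m^*s_n}{2q},\qquad\sum(1-\omega_k)_+\sim\Big(1+\frac1{2q}\Big)m^*s_n.\tag{3.3}$$

Fix $\delta\in(0,1)$, and keep only the indices with $\delta\le\omega_k<1$. By (2.4) there are $O(s_n)$ of these, and at most $2C(1+\delta^{1/q}s_n)$ indices have $\omega_k<\delta$. Set

$$f_\theta=\sigma s_n^qn^{-1/2}\sum\theta_ku_k.$$

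Then

$$\int f_\theta^2\,dP_n=\frac{\sigma^2|\theta|^2}{n},\qquad\|f_\theta\|_*^2=\frac{2q\alpha^2}{m^*s_n}\sum\omega_k^2\theta_k^2.$$

Let $\Theta_n=\{\theta:\|f_\theta\|_*\le\alpha\}$. On this ellipsoid $|\theta|^2=O(s_n)$. Also $\sup|f_\theta|^2\le\alpha^2\sum_{A_n}|2\pi j|^{-2\beta}$, which tends to zero in problem (ii).

Give $\theta$ the prior $N(0,\Sigma)$, where $\Sigma$ is diagonal with entries $\tau_k^2=(1-\delta)(1-\omega_k)/\omega_k$. By (3.3), $\|f_\theta\|_*^2$ has mean at most $(1-\delta+o(1))\alpha^2$. Its variance is $O(1/s_n)$. Thus $\Pr(\theta\notin\Theta_n)\to0$.

Define $G$ by $\sum_if_\theta(x_i)^2=\sigma^2\theta'G\theta$. The posterior covariance is $(\Sigma^{-1}+G)^{-1}$. In problem (i), condition (a) gives $\|G-\mathbf I\|\to0$ in operator norm, and sufficiently small displacements preserve this. In problem (ii), $EG=\mathbf I$, and the trace of the inverse is a convex function. In both problems, every estimator therefore satisfies

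$$\begin{aligned}E|\hat\theta-\theta|^2&\ge(1-o(1))\sum\frac{\tau_k^2}{1+\tau_k^2}\\&\ge(1-\delta)\Big\{\Big(1+\frac1{2q}\Big)m^*-2C\delta^{1/q}-o(1)\Big\}s_n.\end{aligned}\tag{3.4}$$

Project an arbitrary estimator onto the convex set $\{f_\theta:\theta\in\Theta_n\}$, in the norm that defines the loss. This does not increase the loss for $\theta\in\Theta_n$. The projected estimator has $|\hat\theta|^2=O(s_n)$, and its loss is at least $(1-o(1))\sigma^2|\hat\theta-\theta|^2/n$.

Since $E|\theta|^4=O(s_n^2)$, the Cauchy–Schwarz inequality shows that the event $\theta\notin\Theta_n$ contributes $o(s_n)$ to (3.4). The same lower bound thus holds for the maximum risk over $\Theta_n$. Let $\delta\to0$ and use (3.2). ∎

THEOREM 3.2. *In cases (I) and (II),*

$$\sup_xR_n(x)=\Psi_n(m^*)(1+o(1)),$$

*whether or not the design points are required to be distinct. The upper bound is attained by $\hat f_{\gamma_n}$. It needs only uncorrelated errors with mean zero and variances at most $\sigma^2$. In case (I), under these conditions on the errors, for every $n$ and every design,*

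$$\sup_{f\in\mathscr F_\alpha}ET(\hat f_{\gamma_n},f)\le\Psi_n(m^*)+q\sigma^2/n.$$

PROOF. By (3.1),

$$nET(\hat f_{\gamma_n},f)\le\alpha^2\gamma_n+\sigma^2\Phi(\mu),\tag{3.5}$$

where $\mu$ has size $s_n$. The upper bounds follow from (2.2), Lemma 2.4 and (3.2). The lower bound follows from Lemmas 2.3 and 3.1. ∎

REMARK 3.3. The ratio of the worst risk to Pinsker's bound tends to $(m^*/m_0)^{1-r}$. By (2.6), the logarithm of this limit is positive and at most

$$\frac2{2q+1}\Big\{\int_{-2}^1\frac{du}{4+u/q}-\log2\Big\}.$$

This expression decreases in $q$, and its value at $q=2$ shows that the ratio is below 1.049 for all $q\ge2$. For cubic splines ($d=1$, $\beta=2$), numerical evaluation gives $L(0.3\pi)\approx0.1765$, against $m_0\approx0.1698$. The ratio then lies between 1.03 and 1.049.

For $\beta=(d+1)/2$, the order associated with the Laplace kernel, (2.7) shows that the limiting ratio is asymptotic to $(3d/8)^{1/2}$ as $d\to\infty$.

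## 4. The least favorable design for one derivative.

This section concerns case (I) with $q=1$. The $\omega_k$ are now the frequencies of a string with free ends that carries the beads $w_l$.

Krein (1955) minimized a single frequency of a string of given mass, and found extremals made of equally spaced beads. His spacing depends on the frequency chosen, so those bounds cannot be sharp simultaneously. The sum $\Phi$ requires an inequality for the whole spectrum. For $t>0$ define the profile

$$g_t(\omega)=1-\sqrt{(1-t^2/\omega^2)_+}.$$

LEMMA 4.1. *For every $\mu$ of size $s$ and every $t>0$,*

$$\sum_kg_t(\omega_k)\le1+ts/2.$$

PROOF. This is deferred to the Appendix.

These inequalities will be superposed, much as Aizenman and Lieb (1978) superposed bounds on eigenvalue moments. Let

$$\zeta=\frac{8-\sqrt{64-6\pi^2}}{3\pi}=0.6167\ldots$$

be the smaller root of $8z/\pi-3z^2/2=1$. The other root is $\zeta'=1.0808\ldots$.

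THEOREM 4.2. *If $d=\beta=1$, then*

$$m^*=\frac{2\zeta^2}{\pi}-\frac{\zeta^3}{2}=0.1248\ldots,\qquad (m^*/m_0)^{2/3}=1.1146\ldots.$$

PROOF. The function $\nu(t)=8/\pi-3t$ is positive on $[0,\zeta]$ and integrates to 1 there. Put

$$\bar\chi(\omega)=\int_0^\zeta g_t(\omega)\nu(t)\,dt.$$

Direct integration gives

$$\int_0^\omega\sqrt{1-t^2/\omega^2}\,\nu(t)\,dt=2\omega-\omega^2.$$

Hence $\bar\chi=\chi_0$ on $[0,\zeta]$. For $\zeta<\omega\le1$,

$$\bar\chi(\omega)-\chi_0(\omega)=\int_\zeta^\omega\sqrt{1-t^2/\omega^2}\,\nu(t)\,dt.$$

Integration by parts shows that this is positive. Indeed, the square root decreases to zero, while

$$\int_\zeta^t\nu=\tfrac32(t-\zeta)(\zeta'-t)>0\qquad(\zeta<t\le1).$$

For $\omega\ge1$ we have $\bar\chi>0=\chi_0$. Lemma 4.1 now yields

$$\Phi(\mu)\le S_{\bar\chi}(\mu)\le1+\frac s2\int_0^\zeta t\nu(t)\,dt=1+\Big(\frac{2\zeta^2}\pi-\frac{\zeta^3}2\Big)s.$$

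For the converse take $b=\pi\zeta/2$ in (2.5). Then $\kappa_b(y)=\{\zeta\sin(y/\zeta)\}^{-2}$, so

$$L(b)=\frac\zeta\pi\int_0^{\pi/2}(1-\zeta\sin\theta)^2d\theta=\frac\zeta2-\frac{2\zeta^2}\pi+\frac{\zeta^3}4.$$

By the equation defining $\zeta$, this equals $2\zeta^2/\pi-\zeta^3/2$. ∎

Call a sequence of designs *asymptotically least favorable* if $R_n(x)\sim\Psi_n(m^*)$. Put

$$N_n=\zeta s_n/2=0.777\ldots\times(n\alpha^2/\sigma^2)^{1/3}.$$

THEOREM 4.3. *Consider case (I) with $q=1$.*

(i) *If $N\sim N_n$, dividing the observations as equally as possible among the sites $l/N$, $0\le l<N$, is asymptotically least favorable.*

(ii) *For every asymptotically least favorable sequence there are numbers $\eta_n\to0$ and at least $(1-\eta_n)N_n$ disjoint subintervals of $[0,1]$ with the following properties. Each has length within $\eta_n/N_n$ of $1/N_n$. Each contains at least $(1-\eta_n)n/N_n$ design points within distance $\eta_n/N_n$ of its midpoint.*

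PROOF. Part (i) follows from (2.3), (2.5), the value of $L(\pi\zeta/2)$, and Lemma 3.1 with $J_n=1$.

For (ii), write $s=s_n$ and $\mu=\gamma_n^{-1}\sum\delta_{x_i}$. By (3.2) and (3.5), $\Phi(\mu)\ge m^*s-o(s)$. Hence

$$\sum_k(\bar\chi-\chi_0)(\omega_k)+\int_0^\zeta\{1+ts/2-S_{g_t}(\mu)\}\nu(t)\,dt=1+m^*s-\Phi(\mu)=o(s).$$

All summands and the integrand are nonnegative. The function $\nu$ is bounded away from zero on $[0,\zeta]$, and $g_t\le g_\zeta$ there. Restricting the integral to $t$ near $\zeta$ therefore gives $S_{g_\zeta}(\mu)\ge\zeta s/2-o(s)$.

Fix $\eta>0$. On $[\zeta+\eta,\infty)$ the function $\bar\chi-\chi_0$ is positive, and it has exact order $\omega^{-2}$ at infinity. So $g_\zeta\le C_\eta(\bar\chi-\chi_0)$ on that interval, and these frequencies contribute $o(s)$ to $S_{g_\zeta}(\mu)$. Thus $\mathcal N_\mu(\zeta+\eta)\ge\zeta s/2-o(s)$. Letting $\eta\to0$ slowly, we find an index $k$ with

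$$k\ge\zeta s/2-o(s),\qquad\omega_k\le\zeta+o(1).$$

Stretch the interval by the factor $s$ and divide the weights by $s$. The frequencies do not change, and length and mass both become $s$. The piecewise linear eigenfunction $\varphi_k$ has $k-1$ zeros, by the oscillation theorem quoted in the Appendix. Let $I_1,\dots,I_{k-2}$ be the open intervals between consecutive zeros. Write $h_j$, $c_j$ and $M_j$ for the length, midpoint and mass of $I_j$, and put $V_j=\int_{I_j}(x-c_j)^2d\mu$.

The Green operator on $L^2(I_j,\mu)$ with zero boundary values is nonnegative and has the eigenvalue $\omega_k^{-2}$. Bounding this eigenvalue by the trace gives the inequality of Hartman and Wintner (1951):

$$\omega_k^{-2}\le\int_{I_j}\Big\{\frac{h_j}4-\frac{(x-c_j)^2}{h_j}\Big\}d\mu=\frac{h_jM_j}4-\frac{V_j}{h_j}.$$

Equivalently,

$$(h_j+M_j)^2\ge16\omega_k^{-2}+(h_j-M_j)^2+16V_j/h_j.\tag{4.1}$$

Every $h_j+M_j$ is therefore at least $4/\zeta-o(1)$. Their average is at most $2s/(k-2)\le4/\zeta+o(1)$. So $h_j+M_j=4/\zeta+o(1)$ uniformly outside a set of $o(k)$ indices. For the remaining indices, (4.1) forces

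$$h_j=2/\zeta+o(1),\qquad M_j=2/\zeta+o(1),\qquad V_j=o(1).$$

Apply Chebyshev's inequality on each of these intervals and return to the original scale. ∎

## 5. The adaptive estimator for random covariates.

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$. Let $\mathscr P(\alpha,\sigma,B)$ be the set of all laws on $[0,1]^d\times\mathbb R$ such that

$$E(Y\mid X)=f(X)\ \text{ for some }f\in\mathscr F_\alpha\text{ with }|f|\le B,\qquad\operatorname{Var}(Y\mid X)\le\sigma^2.$$

Nothing is assumed about the law $P_X$ of $X$. The loss of an estimate $g$ is its excess prediction error $D(g)=\int(g-f)^2dP_X$.

To pass from the design points to a new point, we need to know that the leverages are small in aggregate for every design.

LEMMA 5.1. *If $\gamma$ has exact order $n^r$, then $\sum_iA_{ii}^2=O(1)$ uniformly over all designs.*

PROOF. Since $(1-\omega)_+\le(1+\omega^2)^{-1}$, the Cauchy–Schwarz inequality gives

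$$0\le A_{ii}\le\gamma^{-1}\sum_k\frac{\varphi_k(x_i)^2}{1+\omega_k^2}=\sup_{f(x_i)\ne0}\frac{f(x_i)^2}{\sum_lf(x_l)^2+\gamma\|f\|_*^2}.$$

The supremum can only increase when other design points are deleted. Keep the $j$ points with the largest $A_{ii}$, sum over them, and apply (2.4) to the reduced design. This shows that the $j$th largest leverage is at most $C\{1+(j/\gamma)^{1/(2q)}\}/j$. Hence

$$\sum_iA_{ii}^2\le C'\Big(1+\gamma^{-1/q}\sum_{j\le n}j^{1/q-2}\Big).$$

The last term is $O(\gamma^{-1/q}\log n)$ if $q\ge1$, and $O(n^{2r-1})$ if $1/2<q<1$. It tends to zero in both cases. ∎

To predict at $x$ from $n_1$ observations, append $x$ to the design, give it the response zero, and take the fitted value there:

$$\tilde f_\gamma(x)=\sum_{j\le n_1}A_{n_1+1,j}Y_j,\qquad\mathbf A=\mathbf A(X_1,\dots,X_{n_1},x).$$

Including the query point in the design is a known device in linear prediction; see Forster and Warmuth (2002).

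The parameter is chosen by sample splitting. Let $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$. Compute $\tilde f_\gamma$ from the first $n_1$ observations for each $\gamma\in[1,n]$ that is an integer power of $1+1/\log n$. Truncate each to $[-\log n,\log n]$. Let $\hat f$ be the candidate with the smallest residual sum of squares on the other $n_2$ observations. This estimator uses the choice of $W$, but not $\alpha$, $\sigma$, $B$ or $P_X$.

THEOREM 5.2. *In cases (I) and (II), for all fixed $\alpha,\sigma,B>0$,*

$$\inf_g\sup_{\mathscr P(\alpha,\sigma,B)}ED(g)\ \sim\ \sup_{\mathscr P(\alpha,\sigma,B)}ED(\hat f)\ \sim\ \Psi_n(m^*),$$

*where the infimum is over all estimators. The lower bound holds even if the errors are normal and $P_X$, $\alpha$, $\sigma$ and $B$ are known.*

PROOF. The lower bound follows from Lemmas 2.3 and 3.1.

For the upper bound, choose a grid value $\gamma\sim\gamma_n$. Adjoin a fresh observation to the first $n_1$, and let $\Delta$ be the diagonal part of the resulting matrix $\mathbf A$. Permuting the observations permutes the rows and columns of $\mathbf A$. By exchangeability,

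$$(n_1+1)ED(\tilde f_\gamma)=E|(\mathbf A-\Delta)\mathbf Y-\mathbf f|^2.$$

Condition on the covariates. By (3.1), (2.2) and Lemma 5.1, the right side is at most

$$E\Big\{\Big(\alpha\sqrt\gamma+B\big(\textstyle\sum A_{ii}^2\big)^{1/2}\Big)^2+\sigma^2\operatorname{tr}\mathbf A^2\Big\}\le(1+o(1))(\alpha^2\gamma_n+\sigma^2m^*s_n),$$

uniformly over $\mathscr P(\alpha,\sigma,B)$. Truncation cannot increase the loss once $\log n\ge B$. Thus one candidate $g_0$ has $ED(g_0)\le(1+o(1))\Psi_n(m^*)$.

Now condition on the first sample. For a candidate $g$, let $Z(g)$ be the average of $(Y-g(X))^2-(Y-f(X))^2$ over the second sample. It has mean $D(g)$ and variance at most $4(\log^2n+\sigma^2)D(g)/n_2$. Put $\eta=1/\log n$ and

$$U=\max_g\big(|Z(g)-D(g)|-\eta D(g)\big)_+.$$

Candidates with $D(g)=0$ contribute nothing. For the others use $(|z|-c)_+\le z^2/(4c)$. There are $O(\log^2n)$ candidates, so $EU=O(n^{-1}\log^6n)$.

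Since $\hat f$ minimizes $Z$,

$$(1-\eta)D(\hat f)\le(1+\eta)D(g_0)+2U.$$

Take expectations and note that $EU=o(n^{r-1})$. ∎

## 6. Remarks.

The bound $B$ does not enter the constant in Theorem 5.2, but it cannot simply be dropped. In case (I) with $q\ge2$, let $P_X$ have two atoms. With positive probability only one is observed, and the unpenalized slope then makes the maximum risk infinite.

The condition $\beta>d/2$ is the one under which point values are bounded on $H$. Formula (2.7) gives the exact manner in which the distribution-free constant diverges at this boundary.

The main question left open is whether $m^*=\sup_bL(b)$ for $d=1$ and higher orders, in particular for cubic splines. The proof of Lemma 4.1 relies on the equation being of second order and does not settle this. For $d\ge2$, lattices other than the cubic one would also have to be considered. Periodic extremals of a similar kind arise for the Lieb–Thirring inequality; see Frank, Gontier and Lewin (2021).

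## APPENDIX

The proof derives a trace formula from the transmission coefficient and discards a term of known sign. For Schrödinger operators this method is due to Zakharov and Faddeev (1971) and Lieb and Thirring (1976).

We use the following oscillation theorem (Gantmacher and Krein, 2002). A symmetric tridiagonal matrix with negative off-diagonal entries has simple eigenvalues. Its $k$th eigenvector, in increasing order of eigenvalue, has nonzero first and last coordinates and exactly $k-1$ changes of sign. Any zero coordinate lies between coordinates of opposite signs.

PROOF OF LEMMA 4.1. Replacing $\mu$ by $t^2\mu$ reduces the claim to $t=1$. Rescale as in Theorem 4.3, so that length and mass both equal $s$.

For complex $z$, transport a vector $(u,v)$ across the interval from left to right. A gap of length $h$ replaces $u$ by $u+zhv$. An atom of weight $w$ replaces $v$ by $v-zwu$. The result is a matrix of real polynomials

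$$\begin{pmatrix}A(z)&B(z)\\C(z)&D(z)\end{pmatrix},\qquad AD-BC=1,$$

in which $A,D$ are even and $B,C$ are odd. Define

$$a(z)=\tfrac12\{A+D-\mathrm i(B-C)\}.$$

Since $B'(0)=s=-C'(0)$, we have $a(0)=1$ and $a'(0)=-\mathrm is$.

*The modulus of $a$.* Start the transport from $(1,-\mathrm i)$. The final vector satisfies $u+\mathrm iv=2a$. The quantity $\operatorname{Im}(u\bar v)$ starts at 1. It increases by $h|v|^2\operatorname{Im}z$ across a gap and by $w|u|^2\operatorname{Im}z$ at an atom. Hence, for $\operatorname{Im}z\ge0$,

$$4|a|^2=|u|^2+|v|^2+2\operatorname{Im}(u\bar v)\ge4\operatorname{Im}(u\bar v)\ge4.$$

So $\log a$, normalized by $\log a(0)=0$, is analytic on the closed upper half-plane. On the real line write $\log a=\ell-\mathrm i\vartheta$. Then $\ell$ is even and nonnegative, and $\vartheta$ is odd. Also $\vartheta$ is increasing, because all zeros of the polynomial $a$ lie in the lower half-plane.

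*The phase of $a$.* With $v=u'/z$, the transport is the eigenvalue equation $-u''=z^2u\,\mu$. Starting from $(1,0)$ at $z=\omega_k$ therefore produces the $k$th eigenfunction. The free right end gives $C(\omega_k)=0$, and the oscillation theorem shows that $A(\omega_k)$ has the sign $(-1)^{k-1}$.

It follows that $D(\omega_k)=1/A(\omega_k)$, so $\cos\vartheta(\omega_k)$ also has the sign $(-1)^{k-1}$. Thus $\cos\vartheta$ changes sign at least $k-1$ times on $[0,\omega_k]$. Since $\vartheta$ increases from zero,

$$\vartheta(\omega)\ge\pi\{\mathcal N_\mu(\omega)-3/2\},\qquad\omega>0.\tag{A.1}$$

*The trace formula.* In the upper half-plane consider

$$F(z)=\frac{\log a(z)}{z^2\sqrt{1-z^2}},$$

with the square root positive on $(-1,1)$. Its boundary value is $-\mathrm i\sqrt{\omega^2-1}$ for $\omega>1$ and $\mathrm i\sqrt{\omega^2-1}$ for $\omega<-1$.

The function $F$ has a simple pole at 0 with residue $-\mathrm is$, has integrable singularities at $\pm1$, and is $O(|z|^{-3}\log|z|)$ at infinity. By Cauchy's theorem its principal value integral along the real line is $\pi\mathrm i(-\mathrm is)=\pi s$. Taking real parts gives

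$$\int_0^1\frac{\ell(\omega)\,d\omega}{\omega^2\sqrt{1-\omega^2}}+\int_1^\infty\frac{\vartheta(\omega)\,d\omega}{\omega^2\sqrt{\omega^2-1}}=\frac{\pi s}2.\tag{A.2}$$

The first integral is nonnegative. The measure $\omega^{-2}(\omega^2-1)^{-1/2}d\omega$ on $(1,\infty)$ is $-dg_1$ and has total mass 1. Substituting (A.1) into (A.2) yields

$$S_{g_1}(\mu)\le s/2+3/2$$

for every $\mu$. Lemma 2.4 replaces $3/2$ by 1. ∎

## REFERENCES

AIZENMAN, M. and LIEB, E. H. (1978). On semi-classical bounds for eigenvalues of Schrödinger operators. *Phys. Lett. A* **66** 427–429.

ALLARD, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.

BEREZIN, F. A. (1972). Covariant and contravariant symbols of operators. *Math. USSR-Izv.* **6** 1117–1151.

BIRMAN, M. SH. and SOLOMYAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

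DEMMLER, A. and REINSCH, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.* **24** 375–382.

EFROMOVICH, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* **24** 1126–1144.

FORSTER, J. and WARMUTH, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

FRANK, R. L., GONTIER, D. and LEWIN, M. (2021). The periodic Lieb–Thirring inequality. In *Partial Differential Equations, Spectral Theory, and Mathematical Physics*. EMS Press, Berlin.

GANTMACHER, F. R. and KREIN, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, rev. ed. AMS Chelsea, Providence.

GOLUBEV, G. K. and NUSSBAUM, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18** 758–778.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

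HARTMAN, P. and WINTNER, A. (1951). On an oscillation criterion of Liapounoff. *Amer. J. Math.* **73** 885–890.

JUDITSKY, A. and NEMIROVSKI, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46** 1603–1629.

KREIN, M. G. (1955). On certain problems on the maximum and minimum of characteristic values and on the Lyapunov zones of stability. *Amer. Math. Soc. Transl. (2)* **1** 163–187.

LIEB, E. H. and THIRRING, W. E. (1976). Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics* 269–303. Princeton Univ. Press.

NUSSBAUM, M. (1985). Spline smoothing in regression models and asymptotic efficiency in $L_2$. *Ann. Statist.* **13** 984–997.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

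SPECKMAN, P. (1985). Spline smoothing and optimal rates of convergence in nonparametric regression models. *Ann. Statist.* **13** 970–983.

VAN DE GEER, S. (1990). Estimating a regression function. *Ann. Statist.* **18** 907–924.

ZAKHAROV, V. E. and FADDEEV, L. D. (1971). Korteweg–de Vries equation: A completely integrable Hamiltonian system. *Funct. Anal. Appl.* **5** 280–287.
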